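\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,tikz}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Non-Redundant Distance--Angle Congruence Criteria, the Ring Rule, and Convex Simplicial Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak rigidity of a framework with distance and subtended-angle constraints is often decided by converting the angles into distances. We determine when this conversion is always possible, for systems with as many constraints as side lengths. Besides the law of cosines, we give a rule for a closed ring of angles, whose shortest case is the law of sines. The constraints determine the sides uniquely, for all lengths satisfying the strict triangle inequalities, if and only if these two rules solve the system. We then prove that restricting to convex simplicial polyhedra creates no further criteria. A set of $3n-6$ edge lengths and face angles, including at least one length, determines every convex polyhedron of a given simplicial type on $n$ vertices if and only if the same two rules solve it. This is also equivalent to infinitesimal weak rigidity of all these polyhedra, and it can be checked in polynomial time.
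\end{abstract}

\section{INTRODUCTION}

A formation shape can be specified by inter-agent distances together with subtended angles. The corresponding theory, \emph{weak rigidity}, was introduced in \cite{park} for angles whose two arms are distance constraints. Kwon, Trinh, Oh, Zhao and Ahn \cite{kwon} dropped the requirement on the arms and defined the weak rigidity matrix. Their modified Henneberg construction and their tests in $\R^3$ convert angles into distances by the laws of sines and cosines. Such a conversion needs no genericity, and it reduces local and global questions at once to distance rigidity. However, it is not always available. Two sides and a non-included angle determine a generic triangle locally, but they can fit two different triangles. It is therefore natural to ask which systems can always be converted, and whether the two classical laws account for all of them.

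Earlier results do not answer this question. The rank test of \cite{kwon}, extended to $\R^3$ in \cite{kwonahn}, is local and concerns one configuration at a time. The combinatorial results of \cite{dewar} concern generic planar configurations. Triangulated planar frameworks that are globally determined by angles are constructed in \cite{jing}. For polyhedra, the closest work is that of Borisov, Dickinson and Hastings \cite{borisov}, who ask which sets of measurements force two polyhedra of the same type to be congruent. They show that a given convex polyhedron is determined among nearby ones by as many measurements as it has edges, and they give a rank test for such sets. Global uniqueness is known for particular data, such as all edge lengths of a convex simplicial polyhedron (Cauchy's theorem) or the sums of opposite angles on a triangulated surface, up to scale \cite{rivin}. We know of no previous classification of the sets of lengths and face angles that work for every shape.

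We treat systems with as many constraints as side lengths, and obtain three results. First, we introduce the \emph{ring rule}. It shows, for example, that a tetrahedron is determined by two opposite edges and one suitable angle in each face, although no face can be solved by itself. Second, we prove that the law of cosines and the ring rule are complete: if they do not solve a system, then two different length assignments satisfying the triangle inequalities have the same measurements. Finally, we prove that for edge lengths and face angles of a triangulated sphere, the ambiguity already occurs between two convex polyhedra. This gives all congruence criteria of this size for convex simplicial polyhedra. The ring rule itself is elementary, and the main work lies in the two converse statements.

Section~\ref{sec:back} sets up the reduction to distances. Section~\ref{sec:rules} defines the rules and proves their completeness. Section~\ref{sec:poly} treats convex polyhedra, and Section~\ref{sec:concl} concludes the paper.

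\emph{Preliminaries and Notations}: As in \cite{kwon}, a graph $\G=(\V,\E,\A)$ has $n$ vertices, a set $\E$ of distance constraints and a set $\A$ of angle constraints. An element $t=(k,i,j)\in\A$ prescribes the angle $\theta^k_{ij}$. We call $k$ its \emph{apex}, $ij$ its \emph{base}, and $ik$, $jk$ its \emph{arms}. The set $\Sd$ of \emph{sides} consists of $\E$ and all bases and arms. A side $e$ has length $\ell_e$, and $x_e=\ell_e^2$. We assume $\E\neq\emptyset$. Angle-only systems are covered by adding one side to $\E$, which only fixes the scale.

\section{Background of the Reduction to Distances}\label{sec:back}

In this section, we express the constraints in terms of the sides. Two frameworks $(\G,\p)$ and $(\G,\mathbf q)$ are \emph{strongly equivalent} if all constrained distances and angles agree. The \emph{weak rigidity matrix} $R_W(\p)$ is the Jacobian of the constrained squared distances and cosines. A framework spanning $\R^3$ is \emph{infinitesimally weakly rigid} if and only if $R_W(\p)$ has rank $3n-6$ \cite{kwonahn}.

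Let $\T\subset\R^{\Sd}$ be the open convex cone of positive lengths satisfying the strict triangle inequalities in each constrained triangle. Let $\Phi:\T\to\R^{\E\cup\A}$ list the constrained lengths and angles.

\begin{definition}
The graph $\G$ is \emph{square} if $|\E|+|\A|=|\Sd|$. A square graph is a \emph{congruence criterion} if $\Phi$ is injective on $\T$.
\end{definition}

With fewer constraints $\Phi$ cannot be injective, so these are the criteria with the smallest possible number of constraints.

For a variation of the lengths, put $\eps_e=d\ell_e/\ell_e$. Differentiating the law of cosines shows that $d\theta^k_{ij}$ is a positive multiple of
\begin{equation}\label{eq:row}
r_t=\eps_{ij}-\lambda_t\eps_{ik}-(1-\lambda_t)\eps_{jk},
\end{equation}
where
\begin{equation}\label{eq:lambda}
\lambda_t=\frac{x_{ij}+x_{ik}-x_{jk}}{2x_{ij}}
=\frac{(\p_k-\p_i)^\top(\p_j-\p_i)}{\|\p_j-\p_i\|^2}.
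\end{equation}
The values $\lambda_t=0$ and $\lambda_t=1$ mean a right angle at $i$ and at $j$, respectively. Exchanging $i$ and $j$ replaces $\lambda_t$ by $1-\lambda_t$, and we use whichever order is convenient.

\section{Congruence Criteria}\label{sec:rules}

In this section, we give two rules for eliminating angles and show that no others are needed.

\subsection{The Cosine Rule and the Ring Rule}

The rules act on a partition of $\Sd$ into \emph{classes}, within which all length ratios are known. Initially $\E$ is one class and each other side is a class by itself. We write $[e]$ for the class of $e$, and $Z$ for the class containing $\E$.

\begin{definition}[Solvable graph]
A \emph{ring} with \emph{hub} $X$ is a cyclic sequence of angles $t_1,\dots,t_m$, $m\ge2$, with distinct bases $e_1,\dots,e_m$, such that one arm of $t_s$ is $e_{s+1}$ and the other lies in the class $X$. The two rules are the following.
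\begin{itemize}
\item \emph{Cosine rule}: if both arms of an angle lie in a class $X$, merge the class of its base with $X$.
\item \emph{Ring rule}: merge the classes of all bases of a ring with its hub.
\end{itemize}
The graph $\G$ is \emph{solvable} if the rules lead to a single class.
\end{definition}

A rule remains applicable after other merges, so the order is irrelevant. The rings with hub $X$ are the directed cycles of the digraph which, for each angle with an arm in $X$, has an arc from the base to the other arm. Hence solvability can be checked in polynomial time.

A ring of length two consists of two angles of one triangle, and gives the law of sines. Longer rings give further criteria. Two examples for a tetrahedron are
\begin{gather*}
\{\ell_{12},\ \ell_{23},\ \ell_{13},\ \theta^2_{14},\ \theta^3_{24},\ \theta^1_{34}\},\\
\{\ell_{12},\ \ell_{34},\ \theta^4_{13},\ \theta^2_{14},\ \theta^3_{24},\ \theta^1_{23}\}.
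\end{gather*}
The first is shown in Fig.~\ref{fig}(a).

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\coordinate (a) at (0,0); \coordinate (b) at (3,0);
\coordinate (c) at (1.5,2.6); \coordinate (d) at (1.5,0.866);
\draw (a)--(b)--(c)--cycle;
\draw[dashed] (a)--(d) (b)--(d) (c)--(d);
\draw (a)++(0:0.7) arc (0:30:0.7);
\draw (b)++(120:0.7) arc (120:150:0.7);
\draw (c)++(240:0.7) arc (240:270:0.7);
\node[left] at (a) {$1$}; \node[right] at (b) {$2$};
\node[above] at (c) {$3$}; \node[below] at (d) {$4$};
\node at (1.5,-0.5) {(a)};
\begin{scope}[xshift=4.8cm]
\draw (0,0)--(3,0)--(1.5,2.6)--cycle;
\draw (0,0)--(1.5,1)--(3,0) (1.5,1)--(1.5,2.6);
\node[left] at (0,0) {$i$}; \node[right] at (3,0) {$j$};
\node[above] at (1.5,2.6) {$l$}; \node at (1.5,0.75) {$k$};
\node at (1.1,1.25) {$u$}; \node at (1.9,1.3) {$u'$};
\node at (1.5,0.25) {$\Delta_k$}; \node at (3,1.9) {$\Delta_l$};
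\node at (1.5,-0.5) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) A ring of length three. Solid sides are distance constraints. (b) Twins $u,u'$ of an edge $ij$, used in Section~\ref{sec:poly}.}
\label{fig}
\end{figure}

Fix $e_0\in\E$. The \emph{internal constraints} of a class $X$ are the angles with all three sides in $X$ and, if $X=Z$, the ratios $\ell_e/\ell_{e_0}$ for $e\in\E\setminus\{e_0\}$.

\begin{lemma}\label{lem:sound}
Let $X$ be a class at any stage. If $\ell,\ell'\in\T$ agree on its internal constraints, then $\ell'_e/\ell_e$ is constant on $X$. If a variation at $\ell\in\T$ preserves these constraints to first order, then $\eps$ is constant on $X$.
\end{lemma}

\begin{proof}
Both claims hold initially, and the cosine rule clearly preserves them. For a ring, rescale $\ell'$ so that $\ell'=\ell$ on the hub, and put $\Delta_s=|\ell_{e_s}-\ell'_{e_s}|$. Draw the two versions of $t_s$ with their hub arms coinciding and their other arms on one ray. The two third vertices are at distance $\Delta_{s+1}$, and the far end of the hub arm is off the line of the ray. The triangle inequality gives $\Delta_s\le\Delta_{s+1}$, strictly unless $\Delta_{s+1}=0$. Going around the ring, we find that every $\Delta_s$ is zero. Thus all merged classes have the same ratio.

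For the second claim, subtract a constant so that $\eps=0$ on the hub. Then $d\ell_{e_s}=\cos\gamma_s\,d\ell_{e_{s+1}}$, where $\gamma_s\in(0,\pi)$ is the angle between $e_s$ and $e_{s+1}$. Since $|\prod_s\cos\gamma_s|<1$, every $d\ell_{e_s}$ is zero.
\end{proof}

\begin{corollary}\label{cor:reduce}
Let $\G$ be solvable, and let $\p$ be a configuration of distinct points in $\R^d$ with no constrained triangle collinear. Then $(\G,\p)$ is weakly rigid, globally weakly rigid, or infinitesimally weakly rigid if and only if the distance framework on $\Sd$ is rigid, globally rigid, or infinitesimally rigid, respectively.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sound} with $X=\Sd$, the two systems have the same solutions and the same infinitesimal motions.
\end{proof}

\subsection{Blocks of an Unsolvable Graph}\label{sec:blocks}

Suppose that $\G$ is square and not solvable, and that $\Phi$ is locally injective on a nonempty connected open cone $\U\subseteq\T$. By the constant rank theorem, $d\Phi$ is nonsingular somewhere. Hence the angles and the ratios $\ell_e/\ell_{e_0}$ form $|\Sd|-1$ independent scale-invariant functions.

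Apply the rules until nothing more merges, and call an angle \emph{open} if it is not internal. For a set $B$ of open angles, let $c(B)$ be the number of classes that it meets. By Lemma~\ref{lem:sound} and independence, a class $X$ has exactly $|X|-1$ internal constraints. It follows that $c(B)\ge|B|+1$ for nonempty $B$, with equality for the set of all open angles.

\begin{definition}[Block]
A \emph{block} is a minimal nonempty set $B$ of open angles with $c(B)=|B|+1$.
\end{definition}

Blocks exist, and each satisfies
\begin{equation}\label{eq:min}
c(B')\ge|B'|+2\qquad(\emptyset\ne B'\subsetneq B).
\end{equation}
From now on, we use one variable for each class met by $B$, and write $\eps_e$ for the variable of $[e]$. The rows $r_t$, $t\in B$, have coefficient sum zero. Deleting any one column therefore gives the same determinant up to sign, which we denote by $D$. It is a polynomial of degree at most one in each $\lambda_t$.

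Let $\Sigma$ be the union of the classes met by $B$. Let $\Psi$ map the $|\Sigma|-1$ length ratios in $\Sigma$ to the angles of $B$ and the internal constraints of these classes. It has $|\Sigma|-1$ components.

\begin{lemma}\label{lem:sign}
The map $\Psi$ is locally injective on the set of ratios coming from $\U$, and $D$ does not take both signs on $\U$.
\end{lemma}

\begin{proof}
Modulo scale, $\Phi$ has the form $(u,v)\mapsto(\Psi(u),\Xi(u,v))$, where $u$ lists the ratios in $\Sigma$, and $\Xi$ has as many components as $v$. Take a product of closed balls about $(u_0,v_0)$ on which this map is injective. Then $\Xi(u_0,\cdot)$ is injective, so it has Brouwer degree $\pm1$ at $\Xi(u_0,v_0)$. For every $u$ near $u_0$, the map $\Xi(u,\cdot)$ therefore attains this value. Hence $\Psi$ is injective near $u_0$.

Use as coordinates the ratios within classes and the ratios between representatives of the classes. Then $d\Psi$ is block triangular, and by Lemma~\ref{lem:sound} its determinant is $D$ times a continuous nowhere zero function. A locally injective map of a connected open set has constant local degree, so this determinant cannot take both signs.
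\end{proof}

\subsection{Completeness of the Rules}

\begin{theorem}\label{thm:complete}
For a square graph $\G$, the following are equivalent.
\begin{itemize}
\item[(a)] $\G$ is a congruence criterion.
\item[(b)] $d\Phi$ is nonsingular everywhere on $\T$.
\item[(c)] $\G$ is solvable.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound}, (c) implies (a) and (b). Each of (a) and (b) makes $\Phi$ locally injective. Suppose then that $\G$ is not solvable, and apply Section~\ref{sec:blocks} with $\U=\T$.

Suppose that an open angle $t$ meets only two classes. It is a block, and its arms lie in different classes, so $D=\pm\lambda_t$ or $D=\pm(1-\lambda_t)$. The cone $\T$ contains all vectors with $1<x_e<4$, and on these $\lambda_t$ takes values below $0$ and above $1$. This contradicts Lemma~\ref{lem:sign}. Hence every open angle meets three classes.

Let $B$ be a block. Since $c(B)>|B|$, some class $X$ met by $B$ contains no base of $B$. For each $t\in B$ meeting $X$, draw an arc from its base to its arm outside $X$. This defines a digraph $\Gamma_X$ on $\Sd\setminus X$.

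We claim that $X$ can be chosen so that $\Gamma_X$, with orientations ignored, is a forest. Suppose that it has a cycle of length $m$. The corresponding $m$ angles meet at most $m+1$ classes. By \eqref{eq:min} they form all of $B$, and the $m$ sides on the cycle lie in different classes. The cycle is not directed, since otherwise the ring rule would merge these classes. So some side $f$ on it is an arm of both of its angles. The class $[f]$ contains no base of $B$, and $\Gamma_{[f]}$ has just two arcs, both entering $X$ from outside. They are not parallel because the two angles are different. Replacing $X$ by $[f]$ proves the claim.

Choose integers $g_e$, $e\notin X$, that increase by one along each arc of the forest. For small $\eta>0$ and $\rho$ near $1$, put
$$
\ell_e(\rho)=\begin{cases}\rho\sqrt{\eta}, & e\in X,\\ \sqrt{1+\eta g_e}, & e\notin X.\end{cases}
$$
Each constrained triangle has zero, one or three sides in $X$, and the lengths outside $X$ are $1+O(\eta)$. Thus $\ell(\rho)\in\T$. If $t\in B$ meets $X$ and $a$ is its arm outside $X$, then its cosine is
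$$
\frac{\eta+\rho^2\eta}{2\ell_a\rho\sqrt\eta}=\frac{\sqrt\eta}{2\ell_a}\left(\rho+\frac1\rho\right).
$$
The other components of $\Psi$ do not depend on $\rho$. So $\Psi$ takes the same value at $\ell(\rho)$ and $\ell(1/\rho)$, whose ratios in $\Sigma$ differ for $\rho\ne1$. This contradicts Lemma~\ref{lem:sign}.
\end{proof}

\section{Convex Simplicial Polyhedra in the Three-Dimensional Space}\label{sec:poly}

The ambiguous lengths constructed above need not come from any framework. In this section, we show that on a triangulated sphere an ambiguity can always be found among convex polyhedra.

Let $K$ be a simplicial $2$-sphere on $\V$. We say that $\G$ is a graph \emph{on $K$} if $\Sd$ is the edge set of $K$ and every constrained triangle is a face. Such a graph is square when it has $3n-6$ constraints. A configuration in $\R^3$ is a \emph{convex realization} if $K$ is the boundary complex of its convex hull.

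We use three classical theorems \cite{alexandrov,richter}. Convex realizations with the same edge lengths are congruent (Cauchy). At each of them, the edge-length map has rank $3n-6$ (Dehn). They form a nonempty set which is connected modulo reflection (Steinitz). Hence their length vectors form a connected open cone $\U\subseteq\T$. In particular, a system that involves some edge in no constraint determines no convex realization, so the requirement on $\Sd$ loses nothing.

\subsection{Freedom of Convex Realizations}

\begin{lemma}\label{lem:two}
Any two distinct faces can be given arbitrary nondegenerate shapes in one convex realization.
\end{lemma}

\begin{proof}
Take a convex realization in which the two faces are not parallel. On each of their direction planes, choose an inner product giving the required shape. Scale the two to agree on the common line, and extend them to an inner product on $\R^3$. A linear map takes it to the standard one and preserves convexity.
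\end{proof}

We will twice prescribe one right angle in each of two faces. This gives two linear equations in $x$, each involving the three sides of its face. Since the faces share at most one side, we have the following property.
\begin{itemize}
\item[($*$)] A linear form vanishing on the solutions is a multiple of one of the two equations, or involves at least four sides.
\end{itemize}

\begin{lemma}\label{lem:free}
For each vertex $v$, there is a nonempty open set $W_v$ of planar configurations of $\V\setminus\{v\}$ such that adding $\p_v$ anywhere in the plane gives a limit of convex realizations.
\end{lemma}

\begin{proof}
Take a convex realization with $\p_v=0$ and with third coordinate $h>0$ at all other vertices. The projective maps $\mathbf y\mapsto\mathbf y/(s+(1-s)h(\mathbf y))$, $0<s\le1$, preserve its convexity. As $s\to0$, the vertex $v$ stays at the origin and the others tend to their central projections on the plane $h=1$. Perturbing the realization moves these projections through an open set. Affine maps fixing this plane pointwise take the origin to any point off the plane, and a further limit puts it anywhere in the plane.
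\end{proof}

Now let some faces be given one apex each. Two of these faces, $ikl$ and $jkl$, are \emph{twins} of an edge $ij$ if their apexes coincide when $i$ and $j$ are identified. With their bases ordered correspondingly, their coefficients \eqref{eq:lambda} are equal when $\p_i=\p_j$. The next proof follows the pattern of vertex splitting \cite{whiteley}.

\begin{lemma}\label{lem:indep}
(i) The coefficients $\lambda_t$ of these faces are algebraically independent on planar configurations.

(ii) Let $ij$ be an edge. On planar configurations with $\p_i=\p_j$, the coefficients of those faces that do not contain $ij$ are algebraically independent, once one face of each pair of twins is omitted.
\end{lemma}

\begin{proof}
(i) We may assume that every face has an apex. We first find an edge $ij$ such that the faces not containing it have independent coefficients when $\p_i=\p_j$. For $n\ge5$, use induction and an edge whose contraction gives a simplicial sphere; it is standard that one exists.

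For $n=4$, use an edge without twins. The two remaining faces then become one triangle with two different apexes, and their coefficients determine its shape generically. Such an edge exists. Otherwise any two faces are twins, so if one face has apex $k$, all three faces at $k$ do. Each side of the fourth face would then have to be its base.

Put $\p_j=\p_i+\delta\w$. For a face $ijk$, let $\z=\p_k-\p_i$. By \eqref{eq:lambda}, either $\lambda/\delta$ or $1/(\delta\lambda)$ extends smoothly to $\delta=0$ at a general point, with value
$$
\pm\,\w^\top\z/\|\z\|^2\qquad\text{or}\qquad\|\w\|^2/\w^\top\z .
$$
The two faces at $ij$ thus give two functions of $\w$ that are homogeneous of degree one and have a nonconstant ratio. Their Jacobian in $\w$ is generically nonsingular. The other coefficients do not depend on $\w$ at $\delta=0$. So the whole Jacobian has full row rank at $\delta=0$, and hence for small $\delta\ne0$.

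(ii) List the common neighbors $k_0,\dots,k_r$ of $i$ and $j$ in their order around $i$, with $ijk_0$ and $ijk_r$ faces. The other faces fill the quadrilaterals $ik_{s-1}jk_s$. Adding the triangles $ijk_{s-1}$ and $ijk_s$ closes the $s$th quadrilateral to a simplicial sphere in which $i$ and $j$ have only two common neighbors. Contracting $ij$ in it gives either a simplicial sphere, to which (i) applies, or one triangle taken twice. In the latter case the two coefficients are independent unless the faces are twins. After the contraction, each piece shares only two vertices with the preceding ones. Their planar shapes can therefore be chosen independently.
\end{proof}

\subsection{Blocks on a Sphere}\label{sec:sphere}

Throughout this subsection, $\G$ is a square graph on $K$ that is not solvable, $\Phi$ is locally injective on $\U$, and $B$ is a block. We derive consequences of these assumptions and reach a contradiction in Theorem~\ref{thm:convex}. By Lemma~\ref{lem:sign} and continuity, $D$ does not take both signs on those configurations of Lemma~\ref{lem:free} whose bases have nonzero length.

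Every open angle meets three classes. This follows as in Theorem~\ref{thm:complete}, since Lemma~\ref{lem:two} gives $\lambda_t$ any value. No face has two open angles, since they would form a ring. We therefore identify the angles of $B$ with their faces.

Call a face \emph{solved} if it has an internal angle. The \emph{region} of a class $X\ne Z$ is the union of its edges and solved faces, with the vertices removed. Each rule joins classes through faces that share edges and become solved. By induction, $X$ is a single edge or the edge set of a family of solved faces connected through shared edges. So its region is connected. Also, an edge lying in two faces of $B$ either belongs to $Z$ or is a class by itself.

A class met by $B$ is \emph{thin} if only one of its edges lies in faces of $B$, and \emph{thick} otherwise. By \eqref{eq:min}, every class met by $B$ meets at least two of its faces. So the edge of a thin class lies in two faces of $B$.

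\begin{lemma}\label{lem:thick}
At least two classes are thick. Consequently some face is solved, and $B$ omits a face of $K$.
\end{lemma}

\begin{proof}
With no thick class, counting sides gives $2(|B|+1)=3|B|$. Then two faces share three edges, which is impossible.

Suppose that exactly one class is thick. There are $|B|$ thin edges, and each face of $B$ contains at least two, hence exactly two. By \eqref{eq:min}, the faces form one cycle $t_1,\dots,t_m$, where $t_s$ contains the thin edges $e_s$ and $e_{s+1}$. Delete the column of the thick class and clear the denominators \eqref{eq:lambda}. The rows become $\alpha_s\eps_{e_s}+\beta_s\eps_{e_{s+1}}$, with $\alpha_s,\beta_s$ linear in $x$. Up to a nowhere zero factor,
$$
D=\prod_s\alpha_s+(-1)^{m-1}\prod_s\beta_s .
$$
The cycle is not a ring in either direction. So $e_a$ is an arm of $t_a$ for some $a$, and $e_{b+1}$ is an arm of $t_b$ for some $b$. Every face has one of these two properties, so we can take $a\neq b$.

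The equations $\alpha_a=\beta_b=0$ prescribe a right angle in each of two faces. By Lemma~\ref{lem:two} they have solutions in $\U$. By ($*$), no other factor vanishes at a general solution. There $D=0$ and $dD\neq0$, so $D$ takes both signs, a contradiction.

Finally, a thick class other than $Z$ has a solved face.
\end{proof}

We use Rado's theorem in the following form \cite{rado,lovasz}. Generic vectors chosen from subspaces $L_1,\dots,L_m$ are independent if and only if, for each $s$, any $s$ of the subspaces span dimension at least $s$.

\begin{lemma}\label{lem:nonzero}
Regard the $\lambda_t$ as indeterminates.

(i) For $B'\subsetneq B$, the rows $r_t$, $t\in B'$, together with any nonzero constant row are independent. In particular, $D$ depends on every $\lambda_t$.

(ii) $D$ does not vanish identically when two of its variables are given values in $\{0,1\}$.
\end{lemma}

\begin{proof}
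(i) Up to scale, $r_t$ is a generic vector in the space of zero-sum rows supported on the classes of $t$. For $J\subseteq B$, these spaces span dimension $c(J)$ minus the number of connected components of $J$, where angles sharing a class are adjacent. Applying \eqref{eq:min} to each component shows that this is at least $|J|+1$ if $\emptyset\ne J\subsetneq B$. Rado's theorem gives the independence. The coefficient of $\lambda_t$ in $D$ is obtained by replacing $r_t$ with a nonzero constant zero-sum row, so it is nonzero.

(ii) By Lemma~\ref{lem:two} and ($*$), the two values are attained at a point of $\U$ where no angle has equal arms. There $d\lambda_t$ has a nonzero coefficient on each side of $t$. Since $B$ omits a face, every nonempty subset of $B$ has an edge lying in just one of its faces. So the $d\lambda_t$ are independent, and the values of $(\lambda_t)$ fill a neighborhood. A nonzero polynomial of degree at most one in each variable is harmonic, and thus takes both signs near each zero. Hence $D\neq0$ at this point.
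\end{proof}

Call an edge $e$ \emph{bad} if it is the base of a face $t\in B$, and either $[e]$ is thick or $e$ is the base of two faces of $B$. By Lemma~\ref{lem:thick} there are fewer than $|B|$ thin classes, so a bad edge exists.

Let $e=ij$ be bad, with faces $t=ijv$ and $t'=ijv'$. Put
$$
P=\eps_{iv}-\eps_{jv},\qquad Q=\eps_{e}-\eps_{jv},
$$
so that $r_t=Q-\lambda_tP$. Define $P'$ and $Q'$ in the same way from $v'$. Let $D_e$ be obtained from $D$ by replacing $r_t$ with $P$ and, if $t'\in B$, replacing $r_{t'}$ with $P'$ when $[e]$ is thick and with $Q'$ when $[e]$ is thin.

\begin{lemma}\label{lem:collapse}
The polynomial $D_e$ is nonzero. It vanishes identically when the coefficients in every pair of twins of $e$ in $B$ are set equal. In particular, $e$ has twins in $B$.
\end{lemma}

\begin{proof}
If $t'\notin B$, then $D_e\neq0$ by Lemma~\ref{lem:nonzero}(i). The same lemma applies if $[e]$ is thin, because $\eps_e$ then occurs only in $Q'$. In the remaining case, Rado's theorem requires only that any $s\ge1$ rows meet at least $s+1$ classes. A proper subset of the rows loses at most the class $[e]$ in the replacement, so \eqref{eq:min} suffices. The whole set loses no class, since $[e]$ is thick.

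Suppose that the second claim fails. By Lemma~\ref{lem:indep}(ii), there is a configuration in $W_j$, with no three points collinear, such that $D_e\ne0$ when $\p_j=\p_i$. Put $\p_j=\p_i+\delta\w$ with $\|\w\|=1$, and let $\z=\p_v-\p_i$ and $\z'=\p_{v'}-\p_i$. Then $\lambda_t=\w^\top\z/\delta$. If $t'\in B$ has $e$ as an arm, then $r_{t'}\to\pm P'$ as $\delta\downarrow0$, with a sign independent of $\w$. There are three cases.
\begin{itemize}
\item If $e$ is the base of only one face of $B$, then $\delta D\to\pm(\w^\top\z)D_e$.
\item If it is the base of two and $[e]$ is thick, then $\delta^2D\to(\w^\top\z)(\w^\top\z')D_e$.
\item If it is the base of two and $[e]$ is thin, then the determinant with rows $P,P'$ is zero, as $\eps_e$ no longer occurs. Hence $\delta D\to-(\w^\top\z)D_e-(\w^\top\z')C$, with $C$ independent of $\w$.
\end{itemize}
Since $\z$ and $\z'$ are not parallel, each limit takes both signs as $\w$ varies. This is a contradiction.
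\end{proof}

Let $u=ikl$ and $u'=jkl$ be twins in $B$ of a bad edge $e=ij$. The rest of the sphere consists of two discs $\Delta_k$ and $\Delta_l$, bounded by the triangles $ijk$ and $ijl$ and meeting only along $e$; see Fig.~\ref{fig}(b).

\begin{lemma}\label{lem:twins}
The twins have a common apex, which we name $k$. Moreover, $kl\in Z$ and $e\notin Z$, and no class other than $Z$ and $[e]$ has edges in both discs.
\end{lemma}

\begin{proof}
If the apexes are $i$ and $j$, then $kl$ is bad and has twins by Lemma~\ref{lem:collapse}. The only common neighbors of $k$ and $l$ are $i$ and $j$, so these twins are $ijk$ and $ijl$. Then $B$ contains every face of $K$, contrary to Lemma~\ref{lem:thick}. So we may take the apex to be $k$, and the rows are
\begin{equation}\label{eq:twins}
\begin{aligned}
r_u&=\eps_{il}-\lambda\,\eps_{ik}-(1-\lambda)\eps_{kl},\\
r_{u'}&=\eps_{jl}-\lambda'\eps_{jk}-(1-\lambda')\eps_{kl}.
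\end{aligned}
\end{equation}
If $kl\notin Z$, it is a class by itself, and its column vanishes at $\lambda=\lambda'=1$. This contradicts Lemma~\ref{lem:nonzero}(ii).

The region of a class other than $Z$ and $[e]$ is connected and avoids $e$, $kl$ and the interiors of $u$ and $u'$. So it lies in one disc.

Suppose that $e\in Z$, and put $\lambda=\lambda'=0$. Let $B_k$ consist of the faces of $B$ in $\Delta_k$. The classes other than $Z$ that are met by $B$ and lie in $\Delta_k$ now occur only in the rows of $B_k$. There are more than $|B_k|$ such classes. This follows from \eqref{eq:min} if $B_k\neq\emptyset$, and otherwise from $[ik]\ne Z$. Their columns are therefore dependent, which again contradicts Lemma~\ref{lem:nonzero}(ii).
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:convex}
Let $\G$ be a graph on a simplicial $2$-sphere $K$, with $\E\ne\emptyset$ and $|\E|+|\A|=3n-6$. The following are equivalent.
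\begin{itemize}
\item[(a)] Any two strongly equivalent convex realizations of $K$ are congruent.
\item[(b)] Every convex realization of $K$ is infinitesimally weakly rigid in $\R^3$.
\item[(c)] $\G$ is solvable.
\end{itemize}
\end{theorem}

\begin{proof}
By the theorems of Cauchy and Dehn, (a) says that $\Phi$ is injective on $\U$, and (b) that $d\Phi$ is nonsingular on $\U$. So (c) implies both. Conversely, if (a) or (b) holds and (c) fails, we are in the situation of Section~\ref{sec:sphere}. Take a bad edge $e=ij$, with $t$ and $t'$ as before.

\emph{Step 1: splitting the system.} By Lemmas~\ref{lem:collapse} and~\ref{lem:twins}, $B$ meets $Z$ and $e\notin Z$. So either $t'\notin B$, or $e$ is a class by itself. Set $\eps_Z=0$, and in the second case expand $D_e$ along the column of $e$. In both cases, $\pm D_e$ is the determinant of the system consisting of $P$ and the rows $r_s$, $s\in B\setminus\{t,t'\}$.

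For a pair of twins $u,u'$, call the disc containing $t$ \emph{near} and the other disc \emph{far}. The region of $[e]$ avoids the interior of $t$, so it lies in the far disc. By Lemma~\ref{lem:twins}, the unknowns split into near and far ones, and each row other than $r_u,r_{u'}$ involves only one kind.

\emph{Step 2: twins whose arms $ik$ and $jk$ lie in one class.} The pairs of twins are linearly ordered from $t$ to $t'$. Set their coefficients equal one pair at a time, in this order. By Lemma~\ref{lem:collapse}, there is a first pair $u,u'$ at which the determinant becomes zero. Keep the earlier equalities, and use the notation \eqref{eq:twins}. The near rows and the far rows depend on disjoint sets of indeterminates, and no equality has been imposed on the far ones.

The system is nonsingular while $\lambda$ and $\lambda'$ are independent. So the solution spaces of the near rows and of the far rows have dimensions adding up to two. The determinant of $r_u,r_{u'}$ on their direct sum is nonzero, but vanishes for $\lambda=\lambda'$. If one space were zero, this determinant would be $C$ or $C\lambda\lambda'$ with $C$ free of $\lambda,\lambda'$, which is impossible. Hence both spaces are lines.

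Choose a generator of each line, rational in the indeterminates of its own disc. Let $\xi_i,\xi_j$ be the resulting values at $ik,jk$, and $\zeta_i,\zeta_j$ those at $il,jl$. The determinant is
$$
\pm(\lambda\,\xi_i\zeta_j-\lambda'\xi_j\zeta_i),
$$
so $\xi_i\zeta_j=\xi_j\zeta_i\ne0$. The two sides of $\xi_i/\xi_j=\zeta_i/\zeta_j$ depend on disjoint sets of indeterminates. They therefore equal a constant $\kappa$.

Let $f,f'$ be the pair $ik,jk$ or $il,jl$ that lies in the far disc. The constant row $(\eps_f-\eps_Z)-\kappa(\eps_{f'}-\eps_Z)$ is spanned by the far rows. By Lemma~\ref{lem:nonzero}(i) it is zero. Since $f,f'\notin Z$, this gives $[f]=[f']$. If the pair were $il,jl$, the two rows \eqref{eq:twins} would coincide at $\lambda=\lambda'=0$, contrary to Lemma~\ref{lem:nonzero}(ii). So $ik$ and $jk$ lie in one class $Y\ne Z$.

\emph{Step 3: no other face of $B$ contains $k$.} The faces across $ik$ from $u$ and across $jk$ from $u'$ are solved faces of $Y$. If they coincide, then $k$ has degree three and the claim holds. Otherwise, join them by a simple path through solved faces of $Y$, and close it at $k$. This gives a simple closed curve that separates $u,u'$ from any other face of $B$ at $k$. It avoids the regions of all classes other than $Y$ and $Z$. If such a face existed, $B$ would split into two nonempty sets sharing at most two classes. Then \eqref{eq:min} would give $c(B)\ge|B|+2$, which is false.

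\emph{Step 4: moving the apex.} By Step 3, only $\lambda$ and $\lambda'$ depend on $\p_k$. By Lemmas~\ref{lem:indep}(i) and~\ref{lem:nonzero}(i), at a general configuration in $W_k$ the determinant $D$ is a nonconstant polynomial in $(\lambda,\lambda')$, of degree at most one in each. The points $\p_i,\p_j,\p_l$ are not collinear, so by \eqref{eq:lambda} the pair $(\lambda,\lambda')$ ranges over $\R^2$ as $\p_k$ ranges over the plane. Hence $D$ takes both signs. This contradiction proves (c).
\end{proof}

Rings of every length are needed in the theorem. On a bipyramid over an $m$-gon, constrain the lengths of the equator and of the lower edges, and place a ring of $m$ angles in the upper faces. This graph is square, and initially that ring gives the only possible merge.

The last result extends the observation of \cite{kwon} that incorrect equilibria of their three-agent formation are collinear.

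\begin{corollary}
Let $\G$ be a solvable square graph on $K$, and let $\mathbf e$ be the vector of squared-distance and cosine errors for any target. Then the gradient law $\dot\p=-R_W(\p)^\top\mathbf e(\p)$ has no equilibrium with $\mathbf e\neq0$ among the convex realizations of $K$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:convex}, the $3n-6$ rows of $R_W$ are independent at every convex realization.
\end{proof}

\section{CONCLUSIONS}\label{sec:concl}

We have determined when the angles of a square distance--angle system can always be converted into distances. The laws of sines and cosines do not suffice, but they become complete once the law of sines is extended to rings of any length. For edge lengths and face angles of a triangulated sphere, the same polynomial-time test characterizes both the congruence and the infinitesimal weak rigidity of all convex realizations. Two cases are not covered. One is that of systems with more constraints than sides. The other is that of non-spherical systems whose lengths are required to come from a framework in a given $\R^d$. In both, solvability is sufficient for the conversion by Corollary~\ref{cor:reduce}, and we make no claim that it is necessary.

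\end{document}
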